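# Near-Optimality of WUSH: A Short Proof with Two Changes of Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit quantizers clip large entries, which complicates the analysis of transforms applied before quantization. Chen et al. (2026b) showed that, with the QuEST quantizer, the loss of the WUSH transform is within a factor $1+O(\alpha_b^{-2})$ of the loss of every sensitivity-balanced transform. Here $\alpha_b$ is the Gaussian-optimal clipping threshold at $b$ bits. The longest part of their proof bounds the Gaussian clipping error at this threshold. We give a simpler proof of the same theorem under the same assumptions. We rescale the rounding integral and shift the clipping integral, and the bound then follows by dropping one term from each derivative. The proof needs no integration by parts, moment identities, or singular value decomposition. A separate refinement, which the theorem does not require, also recovers their finite-bit constant.

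## 1 Introduction

Language models keep a key and a value for every past token, and storing these vectors in a few bits saves memory and bandwidth. An invertible transform applied before quantization can reduce the resulting output error. WUSH (Chen et al., 2026a) computes such a transform from a Gram matrix and a Hessian. WUSH-KV (Chen et al., 2026b) applies it to the key-value cache and proves that it is near-optimal even when the quantizer clips.

Without clipping, the modeled loss is a product of two traces, and WUSH minimizes it exactly. The difficulty is to show that clipping adds little. The assumptions of the theorem reduce this to a scalar claim: the best uniform $b$-bit grid for a standard Gaussian has clipping error $O(4^{-b})$. The endpoint of that grid has no closed form, and changing it moves every quantization bin.

In this work, we choose variables in which the bins do not move. The rounding error then equals $\alpha^3$ times a decreasing function of the endpoint $\alpha$, so its relative growth rate is at most $3/\alpha$. The clipping error decays at a relative rate of at least $\alpha$. The two changes cancel at the optimum, so the clipping error there is at most $3/\alpha^2$ times the rounding error. This observation replaces the four-step Gaussian argument of the original proof. We also obtain the unclipped optimum directly from the equality case of Cauchy–Schwarz.

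## 2 Related Work

**Uniform scalar quantization.** Max (1960) derived first-order conditions for optimal quantizers and solved them numerically for a Gaussian source. The split into rounding (granular) and clipping (overload) error is classical; see Gray and Neuhoff (1998). Hui and Neuhoff (2001) determined the asymptotics of the optimal step and showed that the ratio of clipping to rounding error vanishes for Gaussian sources. Banner et al. (2018) select clipping thresholds by differentiating an approximation of the error. For grids with an odd number of levels, von Berg et al. (2026) analyze the exact Gaussian objective and its minimizer. Our argument uses the classical split and first-order condition. Moving a parameter into the density before differentiating is also a known device, called the push-out method in simulation (Rubinstein, 1992).

**Trace-product minimization.** The unclipped problem is the variational formula for fidelity (Alberti, 1983; Bhatia et al., 2017, Theorem 2). Fuchs (1996) derives this formula from the Schwarz inequality. The matrix $Z$ in our Lemma 2 comes from the optimal transport map between two covariances (Bhatia et al., 2017, Section 3). That lemma is therefore a short proof of a known fact. Daulbaev and Oseledets (2026) extend the minimization to anisotropic quantization noise.

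**Guarantees with clipping.** The closest work is Chen et al. (2026b), which contains the only earlier proof of Theorem 1 that we know. The statement, noise model, and assumptions are theirs. We also keep their comparison through the unclipped loss, including the tail integration and the count of clipped coordinates. We replace the proofs of the two results on which that comparison rests. Every step is proved below, and no cited result is used as an input.

## 3 Background on WUSH and QuEST

**The transform.** Let $X\in\mathbb R^{d\times m}$ have columns $x_j$, each of which is one quantization group. Assume that the Gram matrix $M=XX^\top$ and the loss Hessian $H\in\mathbb R^{d\times d}$ are symmetric positive definite. Take a Cholesky factorization $H=LL^\top$ and an orthogonal eigendecomposition $L^\top ML=U\Lambda U^\top$. The undamped WUSH transform is

$$
T_\star=c\,\mathcal H\Lambda^{-1/4}U^\top L^\top, \tag{1}
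$$

where $\mathcal H$ is an orthogonal Hadamard matrix and $c=(\operatorname{tr}M/\operatorname{tr}\Lambda^{1/2})^{1/2}$. For invertible $T$, put $B_T=T^{-\top}HT^{-1}$. The transform $T$ is *sensitivity-balanced* if every diagonal entry of $B_T$ equals $d^{-1}\operatorname{tr}B_T$.

**The quantizer.** Let $\zeta$ be a standard Gaussian with density $\phi$. Consider rounding $\zeta$ to the nearest of $2^b$ equally spaced levels with endpoints $\pm\alpha$. Let $\alpha_b>0$ minimize the mean squared error, and write

$$
n=2^b-1,\qquad \delta=\alpha_b/n .
$$

Thus $\delta$ is half the optimal spacing. QuEST (Panferov et al., 2025) multiplies this grid by the root mean square of each group.

**The noise model.** For a given $T$, let $y_j=Tx_j$ and $r_j=d^{-1/2}\|y_j\|$. The unclipped coordinates and the clipping error of group $j$ are

$$
I_j=\{i:|y_{j,i}|\le\alpha_br_j\},\qquad e_j=\operatorname{clip}(y_j,-\alpha_br_j,\alpha_br_j)-y_j .
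$$

Rounding is modeled by independent variables $\eta_{j,i}$, uniform on $[-\delta r_j,\delta r_j]$ for $i\in I_j$ and zero otherwise. After the transform is undone, the perturbation and the loss are

$$
\varepsilon_j=T^{-1}(e_j+\eta_j),\qquad \ell(T)=\tfrac12\sum_j\varepsilon_j^\top H\varepsilon_j .
$$

Expectations of $\ell$ are taken over $\eta$.

## 4 Near-Optimality with Clipping

We first state the assumptions and the guarantee, and then compare the two proofs.

### 4.1 Assumptions and Guarantee

Both assumptions are evaluated at $T=T_\star$, with constants $C_{\rm tail},C_{\rm align}\ge1$. The *Gaussian-tail condition* is

$$
\sum_j r_j^2\,\#\{i:|y_{j,i}|>a\,r_j\}\le C_{\rm tail}\,\mathbb P(|\zeta|>a)\;d\sum_jr_j^2\qquad\text{for all }a\ge\alpha_b . \tag{2}
$$

The *clipping-alignment condition* is

$$
\sum_je_j^\top B_{T_\star}e_j\le C_{\rm align}\,d^{-1}\operatorname{tr}(B_{T_\star})\sum_j\|e_j\|^2 . \tag{3}
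$$

**Theorem 1** (Chen et al., 2026b). *Suppose that Eqs. (2) and (3) hold with constants independent of $d$ and $b$. Then, for all sensitivity-balanced invertible $T$,*

$$
\mathbb E[\ell(T_\star)]\le\bigl(1+O(\alpha_b^{-2})\bigr)\,\mathbb E[\ell(T)]\qquad\text{as }b\to\infty,
$$

*with an implied constant determined by $C_{\rm tail}$ and $C_{\rm align}$ alone. Moreover, $\alpha_b\to\infty$.*

Appendix A contains the whole proof. With $C=C_{\rm tail}C_{\rm align}$, it gives the factor $1+(1+9C)/(\alpha_b^2-1)$ whenever $\alpha_b>1$, uniformly in $d$, $X$, $H$, and $T$. The finite-bit bound in the appendix of Chen et al. (2026b) has $3C$ in place of $9C$. Appendix B recovers that bound for the same range of bitwidths.

### 4.2 Comparison of the Proofs

| Step | Chen et al. (2026b) | Appendix A |
|---|---|---|
| Unclipped optimum | Matrix square roots, a singular value decomposition, Cauchy–Schwarz, and a matching of singular values | Cauchy–Schwarz and its equality case |
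| Optimality of $\alpha_b$ | Comparison with a rescaled reconstruction, a moment identity, and a moment bound | The derivative of the error vanishes |
| Gaussian clipping bound | A tailored antiderivative, integration by parts on each bin, and a pointwise bound by a weighted error | One term is dropped from each of two derivatives |
| $\alpha_b\to\infty$ | A trial endpoint $\sqrt b$ and dominated convergence | Immediate from the clipping bound |

The new Gaussian argument never examines an individual bin. It uses only that the grid scales with its endpoint and that every point inside the range is within half a step of a level.

## 5 Conclusion

We reproved the near-optimality of WUSH under clipping by comparing the rates at which rounding and clipping errors change with the endpoint. The limitations of the original theorem remain. Rounding is modeled by independent noise, the transform is undamped, and competitors must be sensitivity-balanced. The comparison of rates does not rely on equal spacing, so it may also be useful for nonuniform formats.

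## Appendix A: Proof of Near-Optimality

We compare both losses in Theorem 1 with a reference quantity that WUSH minimizes.

### A.1 The expected loss

The rounding variables are independent and centered, with variance $\delta^2r_j^2/3$ on $I_j$. Hence

$$
2\,\mathbb E[\ell(T)]=\frac{\delta^2}{3}\sum_jr_j^2\sum_{i\in I_j}(B_T)_{ii}+\sum_je_j^\top B_Te_j . \tag{4}
$$

Every summand is nonnegative because $B_T$ is positive definite. If nothing were clipped, the right-hand side would be $\delta^2F(T)/3$, where

$$
F(T)=\operatorname{tr}(B_T)\sum_jr_j^2=d^{-1}\|TX\|_{\rm F}^2\operatorname{tr}(B_T).
$$

### A.2 The optimum without clipping

**Lemma 2.** *$F(T_\star)\le F(T)$ for every invertible $T$.*

*Proof.* Let $Z=c^{-2}T_\star^\top T_\star X=LU\Lambda^{-1/2}U^\top L^\top X$. Since $L^\top XX^\top L=U\Lambda U^\top$, we have $ZZ^\top=LL^\top=H$. Cauchy–Schwarz for the Frobenius inner product gives

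$$
d\,F(T)=\|TX\|_{\rm F}^2\,\|T^{-\top}Z\|_{\rm F}^2\ge\langle TX,T^{-\top}Z\rangle^2=\langle X,Z\rangle^2 .
$$

The right-hand side does not depend on $T$. Equality holds at $T_\star$ because $T_\star^{-\top}Z=c^{-2}T_\star X$. ∎

### A.3 The cost of clipping

Write $K(\alpha)=\mathbb E[(|\zeta|-\alpha)_+^2]$ for the Gaussian clipping error at endpoint $\alpha$.

**Lemma 3.** *$K(\alpha_b)\le3/n^2$ for every $b\ge1$. Consequently, $\alpha_b\to\infty$.*

*Proof.* Let $s(u)$ be the distance from $u$ to the unit grid $\{\pm1/n,\pm3/n,\dots,\pm1\}$. Substitute $x=\alpha u$ inside the clipping range and $|x|=\alpha+t$ outside it. The mean squared error at endpoint $\alpha$ becomes $R(\alpha)+K(\alpha)$, where

$$
R(\alpha)=\alpha^3\int_{-1}^{1}s(u)^2\phi(\alpha u)\,du,\qquad K(\alpha)=2\int_0^\infty t^2\phi(\alpha+t)\,dt .
$$

Both domains are fixed, and $\alpha$ enters the integrands only through the smooth, rapidly decaying $\phi$. We may therefore differentiate under the integrals. Using $\phi'(x)=-x\phi(x)$,

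$$
\begin{aligned}
R'(\alpha)&=\frac3\alpha R(\alpha)-\alpha^4\int_{-1}^1u^2s(u)^2\phi(\alpha u)\,du\;\le\;\frac3\alpha R(\alpha),\\
-K'(\alpha)&=\alpha K(\alpha)+2\int_0^\infty t^3\phi(\alpha+t)\,dt\;\ge\;\alpha K(\alpha).
\end{aligned} \tag{5}
$$

At the minimizer, $-K'(\alpha_b)=R'(\alpha_b)$. Also $R(\alpha_b)\le\delta^2$, since the error inside the range is at most $\delta$. Thus

$$
\alpha_b^2K(\alpha_b)\le3R(\alpha_b)\le3\delta^2=3\alpha_b^2/n^2 .
$$

Finally, $K$ is positive and decreasing, so $K(\alpha_b)\to0$ forces $\alpha_b\to\infty$. ∎

**Upper bound for WUSH.** For $z\ge0$, we have $(z-\alpha_b)_+^2=\int_{\alpha_b}^\infty2(a-\alpha_b)\mathbf 1\{z>a\}\,da$. Multiplying Eq. (2) by $2(a-\alpha_b)$ and integrating therefore gives, at $T_\star$,

$$
\sum_j\|e_j\|^2\le C_{\rm tail}\,K(\alpha_b)\;d\sum_jr_j^2 .
$$

By Eq. (3), the second term of Eq. (4) is then at most $C\,K(\alpha_b)F(T_\star)$. Extending the first term to all coordinates yields

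$$
2\,\mathbb E[\ell(T_\star)]\le\Bigl(\frac{\delta^2}{3}+C\,K(\alpha_b)\Bigr)F(T_\star). \tag{6}
$$

**Lower bound for a balanced transform.** Let $T$ be sensitivity-balanced. Since $\|y_j\|^2=d\,r_j^2$, each group has at most $d\alpha_b^{-2}$ clipped coordinates. Hence $\sum_{i\in I_j}(B_T)_{ii}\ge(1-\alpha_b^{-2})\operatorname{tr}B_T$. Dropping the second term of Eq. (4) gives

$$
2\,\mathbb E[\ell(T)]\ge\frac{\delta^2}{3}\bigl(1-\alpha_b^{-2}\bigr)F(T). \tag{7}
$$

**Combining the bounds.** For $\alpha_b>1$, Eqs. (6) and (7), Lemma 2, and $\delta=\alpha_b/n$ give

$$
\mathbb E[\ell(T_\star)]\le\left(1+\frac{1+3C\,n^2K(\alpha_b)}{\alpha_b^2-1}\right)\mathbb E[\ell(T)] . \tag{8}
$$

By Lemma 3, $n^2K(\alpha_b)\le3$, and $\alpha_b^2\ge2$ once $b$ exceeds an absolute constant. The factor in Eq. (8) is then at most $1+(2+18C)\alpha_b^{-2}$. This proves Theorem 1. ∎

## Appendix B: The Finite-Bit Constant

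This appendix is not needed for Theorem 1. Lemma 3 bounds the squared rounding error by its maximum $\delta^2$, whereas its average over a half-step is $\delta^2/3$. Using this average and keeping one discarded term of Eq. (5) removes the factor of three.

**Proposition 4.** *$K(\alpha_b)\le1/n^2$ for every $b\ge1$. Hence, for $\alpha_b>1$, the factor in Eq. (8) is at most $1+(1+3C)/(\alpha_b^2-1)$.*

*Proof.* Evaluate $R$ and $K$ at $\alpha=\alpha_b$. Put $Y=(|\zeta|-\alpha)_+$ and $v=\alpha\sqrt K$. We bound $3R$ from both sides to show that $v\le\delta$.

*1. Keep the cubic term.* Eq. (5) and $-K'=R'$ give $v^2+\alpha\,\mathbb E[Y^3]\le3R$. Hölder's inequality gives $K^{3/2}\le\mathbb E[Y^3]\,\mathbb P(Y>0)^{1/2}$. Markov's inequality gives $\mathbb P(Y>0)\le\alpha^{-4}\mathbb E[\zeta^4]=3\alpha^{-4}$. Therefore

$$
v^2+v^3/\sqrt3\le3R .
$$

*2. Average the rounding error.* Let $g(x)=\alpha s(x/\alpha)$. On each interval $J_k=[k\delta,(k+1)\delta]$ with $0\le k<n$, the function $g$ runs linearly between $0$ and $\delta$. Thus $\int_{J_k}g^2=\delta^3/3$. The function $3g^2-\delta^2$ has integral zero on $J_k$ and is at most $2g^2$ there. Subtracting the minimum of $\phi$ on $J_k$ gives

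$$
\int_{J_k}(3g^2-\delta^2)\,\phi=\int_{J_k}(3g^2-\delta^2)\bigl(\phi-\phi((k+1)\delta)\bigr)\le\frac{2\delta^3}{3}\bigl(\phi(k\delta)-\phi((k+1)\delta)\bigr).
$$

We sum over $k$ and double to include the negative half-line. Since $\tfrac43\phi(0)=\sqrt{8/(9\pi)}<1/\sqrt3$,

$$
3R\le\delta^2\,\mathbb P(|\zeta|\le\alpha)+\tfrac43\phi(0)\,\delta^3\le\delta^2+\delta^3/\sqrt3 .
$$

The function $z^2+z^3/\sqrt3$ is strictly increasing for $z\ge0$, so the two steps give $v\le\delta$. This is $K\le1/n^2$. ∎
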